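# Lower Tail of the Relative Density of the Random $r$-Factor Proximity Catch Digraph and Striped Patterns of Association

Claude

*Autonomous unpublished manuscript*

## Abstract

The relative density test declares two classes of points associated when their $r$-factor proximity catch digraph has few arcs. We ask how likely a uniform sample is to have nearly the fewest arcs possible, and what it looks like when it does. Fix a simplex of any dimension and $r\in(1,\infty)$. For $n$ uniform points and every $m=o(n^2)$, we determine, up to a factor $e^{o(n)}$, the probability that the number of arcs is within $m$ of its minimum. The rate function is explicit and has a phase transition whenever $m/n$ crosses a multiple of $1/3$. If in addition $m/n\to\infty$, the conditioned sample forms thin stripes parallel to the facets. In a triangle the first stripes lie at the fractions $2r^{-j}/(2r+1)$, $j=0,1,\dots$, of each altitude. The proofs use an exact formula for the distribution of the arc count under association with well separated corners, together with a theorem of Gorsky and Hogancamp on alternating polynomials. As an application, the Bahadur efficiency of the test against increasingly severe power-law association tends to $4/9$.

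## 1 Introduction

Catch digraphs record the positions of the points of one class relative to those of another. They originate in the class cover catch digraph of Priebe et al. (2001). Ceyhan and Priebe (2005) defined the $r$-factor, or proportional-edge, family and based a test of segregation and association on its domination number.

Ceyhan, Priebe and Wierman (2006) used the relative arc density instead. They computed its mean and asymptotic variance in a triangle, proved asymptotic normality, and compared values of $r$ through efficacies built from these two moments. They noted that the exact distribution is very laborious to compute even for small samples. Normal approximations were later obtained for central similarity digraphs and for underlying graphs (Ceyhan et al., 2007; Ceyhan, 2010a,b).

In this article we study the samples that the association test regards as most significant, namely those whose arc count is close to the least possible value. One might expect them to resemble the usual association alternative, in which points are uniform near the vertices. Instead, their points form tight groups at geometrically decreasing distances from the vertices. The logarithm of their probability has order between $n$ and $n^2$, which the normal approximation does not detect.

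Section 3.1 gives the exact distribution of the statistic under association with well separated corners. Section 3.2 contains the main result, a two-term expansion of the null lower tail for every excess $m=o(n^2)$ over the minimum. Section 4 describes the conditioned sample and treats Bahadur efficiency. Section 5 extends the tail formula to a fixed Delaunay tessellation, and Section 6 discusses related work.

The dimension $d\ge1$ and the factor $r\in(1,\infty)$ are fixed throughout. Implied constants may depend on them and on other quantities declared fixed, but not on $n$ or $m$.

## 2 Preliminaries

### 2.1 $r$-Factor Proximity Catch Digraphs

Put $k=d+1$. Let $T$ be a simplex with vertices $\mathsf y_1,\dots,\mathsf y_k$, with volume normalized to $1$. Write $x_1,\dots,x_k$ for the barycentric coordinates of $x\in T$. The vertex region $R_i$ consists of the points whose largest coordinate is $x_i$, with ties broken by a fixed rule. For $x\in R_i$ define
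$$s(x)=1-x_i,\qquad N^r(x)=\{x'\in T:\ 1-x'_i\le r\,s(x)\}.$$
For $d=2$ this is the proximity map of Ceyhan et al. (2006).

The digraph on $X_1,\dots,X_n$ has an arc from $X_l$ to $X_{l'}$, $l\neq l'$, when $X_{l'}\in N^r(X_l)$. Let $A_n$ be the number of arcs. The relative density is $\rho_n=A_n/(n(n-1))$.

### 2.2 Depth and Conflicts

Define
$$s_*=\frac{d}{dr+1},\qquad z(x)=\log_r\frac{s_*}{s(x)}.$$
We call $z(x)$ the *depth* of $x$. It tends to infinity at the vertices, and $z(x)>-1$ because $s(x)\le d/k<rs_*$.

Two numbers are *close* if they differ by at most $1$. Two points of the same region are joined by two arcs if their depths are close, and by one arc otherwise. Two points *conflict* if they lie in the same region and have close depths, or lie in different regions and are joined by an arc.

Let $n_i$ be the number of sample points in $R_i$ and $Q$ the number of conflicting pairs. Then
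$$A_n\ \ge\ \sum_i\binom{n_i}{2}+Q, \tag{1}$$
with equality when no arc joins different regions. Let $b_n$ be the minimum of $\sum_i\binom{n_i}2$ over nonnegative integers with sum $n$. Thus $A_n\ge b_n=n^2/(2k)-n/2+O(1)$. For integers $m\ge0$ we study
$$E_{n,m}=\{A_n\le b_n+m\}.$$

### 2.3 Null and Alternative Hypotheses

Under $H_0$ the $X_l$ are independent and uniform on $T$.

Write $Z\sim\mathcal E(q)$ if $P(Z>z)=q^z$ for $z\ge0$. The corner $T_i(\sigma)=\{x:1-x_i\le\sigma\}$ has volume $\sigma^d$. A uniform point of it has the form $(1-s)\mathsf y_i+s\omega$, where $\omega$ is uniform on the opposite facet and, independently, $\log_r(\sigma/s)\sim\mathcal E(r^{-d})$.

Fix $0<\sigma\le 1/(r+1)$. For $\gamma>0$, the alternative $H_\gamma$ generates independent points of the same form, with $i$ chosen uniformly and $\log_r(\sigma/s)\sim\mathcal E(r^{-\gamma})$. Small $\gamma$ gives strong power-law clustering at the vertices. For $\gamma=d=2$ this is the association alternative $H^A_\epsilon$ of Ceyhan et al. (2006), with $\sigma=\frac23(1-\sqrt3\,\epsilon)$. Since $r\sigma\le1-\sigma$, almost surely no arc joins different corners.

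### 2.4 The Rate Function

For $x\ge 0$ put
$$\psi(x)=\frac1{2K}+\frac{3(K-1-2x)^2}{2K(K^2-1)},\qquad K=\lfloor 3x\rfloor+2. \tag{2}$$
For $u>0$ and $v\ge0$, take $K=\lfloor 3v/u\rfloor+2$ and define
$$\Psi(u,v)=u^2\psi(v/u),\quad \beta=\frac{6((K-1)u-2v)}{K(K^2-1)},\quad \alpha=\frac uK+\frac{\beta(K-1)}2,$$
and $c_j=(\alpha-\beta j)_+$ for $j\in\mathbb N=\{0,1,\dots\}$.

**Lemma 1:** We have
$$K-1\le\frac\alpha\beta<K,\qquad \beta>\frac{2u}{K(K+1)},\qquad \frac uK\le\alpha\le\frac{2u}K, \tag{3}$$
where $\alpha/\beta=K-1$ only if $3v/u$ is an integer. Moreover,
$$\sum_j c_j=u,\qquad \sum_j jc_j=v,\qquad \sum_j c_j^2=\alpha u-\beta v=2\Psi(u,v). \tag{4}$$
The function $\Psi$ has a Lipschitz gradient, and for all $u'>0$, $v'\ge0$,
$$\Psi(u',v')\ge\Psi(u,v)+\alpha(u'-u)-\beta(v'-v). \tag{5}$$

**Proof:** From $(K-2)u\le 3v<(K-1)u$ we get $2u/(K(K+1))<\beta\le 2u/(K(K-1))$, with equality only if $3v=(K-2)u$. This gives (3). Hence $c_j=\alpha-\beta j$ for $j<K$ and $c_j=0$ otherwise, and summation gives (4).

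Let $(c_j')$ be the sequence belonging to $(u',v')$. Summing $\frac12c_j'^2\ge(\alpha-\beta j)c_j'-\frac12c_j^2$ gives (5).

Where $K$ is constant, $\nabla\Psi=(\alpha,-\beta)$ is linear in $(u,v)$, with coefficients bounded uniformly in $K$. On the ray $3v=(K-2)u$, both adjacent formulas give $\alpha=2u/K$ and $\beta=2u/(K(K-1))$. So the gradient is Lipschitz. $\blacksquare$

## 3 Distribution Under the Alternative and Null Hypotheses

### 3.1 Exact Distribution Under Association

For $e\in\mathbb N^n$ let $\operatorname{dinv}(e)=\#\{i<j: e_j-e_i\in\{0,1\}\}$. For $q,t\in(0,1)$ define
$$G_n(q,t)=(1-q)^n\sum_{e\in\mathbb N^n}q^{e_1+\dots+e_n}\,t^{\operatorname{dinv}(e)},\qquad G_0=1.$$

We use one result from algebra. It combines Theorems 1.5, 1.17 and 1.24 of Gorsky and Hogancamp (2022), in the arXiv numbering, which build on Haiman (2001) and Elias and Hogancamp (2019).

**Theorem A:** Let $\mathcal I_n\subset\mathbb Q[\mathsf a_1,\dots,\mathsf a_n,\mathsf b_1,\dots,\mathsf b_n]$ be the ideal generated by the polynomials that are alternating under simultaneous permutation of the two sets of variables. Let $q$ record the degree in $\mathsf a$ and $t$ the degree in $\mathsf b$. The Hilbert series of $\mathcal I_n$ is $G_n(q,t)/((1-q)^n(1-t)^n)$.

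Let $C_n$ be the number of close pairs among $n$ independent $\mathcal E(q)$ variables.

**Theorem 1:** For $q,t\in(0,1)$,
$$\mathbf E\,t^{C_n}=G_n(q,t)=G_n(t,q)\le\sum_{S\subset\mathbb N^2,\ |S|=n}\ \prod_{(\ell,j)\in S}q^\ell t^j. \tag{6}$$
Under $H_\gamma$, where $\sigma\le1/(r+1)$,
$$\mathbf E\,t^{A_n}=k^{-n}\sum_{n_1+\dots+n_k=n}\binom{n}{n_1,\dots,n_k}\prod_{i=1}^k t^{\binom{n_i}2}\,G_{n_i}(r^{-\gamma},t).$$

**Proof:** The integer part of an $\mathcal E(q)$ variable equals $e$ with probability $(1-q)q^e$ and is independent of the fractional part. Relabel the variables so that their fractional parts decrease. The integer parts $e_1,\dots,e_n$ remain independent with the same law. For $i<j$, the two variables are almost surely close exactly when $e_j-e_i\in\{0,1\}$. This proves the first equality.

The second follows from Theorem A, since exchanging $\mathsf a$ and $\mathsf b$ preserves $\mathcal I_n$.

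The alternating polynomials are spanned by the determinants $\det(\mathsf a_l^{\ell}\mathsf b_l^{j})_{l\le n,\,(\ell,j)\in S}$. So $\mathcal I_n$ is a graded quotient of a free module with one generator for each $S$. Comparing Hilbert series gives the inequality.

Under $H_\gamma$ there is equality in (1), and the last formula follows by conditioning on the $n_i$. $\blacksquare$

For example, $G_2=q+t-qt$ and
$$G_3=q^3+(q+q^2-2q^3)\,t+q(1-q)^2t^2+(1-q)^2t^3 .$$
From $G_2$, the mean of $\rho_n$ under $H_\gamma$ is $(2-r^{-\gamma})/(2k)$. For $\gamma=d=2$ this is $(2r^2-1)/(6r^2)$, which agrees with Appendix 2 of Ceyhan et al. (2006).

From now on,
$$q=r^{-d},\qquad a=-\log q=d\log r .$$

**Proposition 1:** Uniformly over integers $n\ge1$ and $m\ge0$,
$$\log P(C_n\le m)=-a\bigl(\Psi(n,m)-n/2\bigr)+O(1+m/n).$$

See Appendix 1 for the proof. For $m=O(n)$ this determines the probability within a constant factor.

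### 3.2 Lower Tail Under the Null Hypothesis

Under $H_0$, arcs do join different regions, and they affect the probability at exponential order. Put
$$h=1+\sqrt m,\qquad \Lambda=h\log(2+n/h).$$
Both $h$ and $\log n$ are $O(\Lambda)$, and $\Lambda=o(n)$ when $m=o(n^2)$.

**Theorem 2:** Under $H_0$, as $n\to\infty$, uniformly over $0\le m\le n^2$,
$$\log P(E_{n,m})=-\frac{d\log r}{d+1}\,n^2\,\psi\!\left(\frac mn\right)+n\log\left[(d+1)\left(\frac{d\sqrt r}{dr+1}\right)^{d}\right]+O(\Lambda).$$

See Appendix 2 for the proof.

The function $\psi$ depends on neither $d$ nor $r$. It is convex, decreasing and continuously differentiable, with $\psi(0)=1/2$. Its second derivative $12/(K(K^2-1))$ jumps at every positive multiple of $1/3$. By (2),
$$\psi(x)=\frac2{9x}+O(x^{-2})\qquad(x\to\infty). \tag{7}$$
Hence for $n\ll m\ll n^2$,
$$\log P(E_{n,m})\sim-\frac{2d\log r}{9(d+1)}\cdot\frac{n^3}{m}.$$

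As an illustration, take a triangle and $r=2$. For every $m=o(n^2)$,
$$P(E_{n,m})=2^{-\frac23n^2\psi(m/n)}\left(\frac{24}{25}+o(1)\right)^n .$$
The least value of the relative density has probability $2^{-n^2/3}(24/25)^n\,n^{O(1)}$.

## 4 The Test and Analysis

The events $E_{n,m}$ are the critical regions of the test against association, so Theorem 2 estimates its smallest exact $p$-values. In this section $K,\alpha,\beta$ belong to $(u,v)=(n/k,m/k)$. In particular $K=\lfloor3m/n\rfloor+2$.

### 4.1 Patterns in the Critical Region

**Theorem 3:** Assume $H_0$ and $m=o(n^2)$. Suppose that $m/n$ tends either to infinity or to a limit that is not a multiple of $1/3$. For every $i$, every continuous $f$ of compact support and every $\epsilon>0$, there is $c>0$ such that, for large $n$,
$$P\left(\Bigl|\frac1K\sum_{X_l\in R_i}f(z(X_l))-\sum_{j\ge0}f(j)\Bigr|>\epsilon\ \Big|\ E_{n,m}\right)\le e^{-cn}.$$

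See Appendix 3 for the proof.

Thus the points of bounded depth concentrate on the stripes
$$s(x)=\frac{d}{dr+1}\,r^{-j},\qquad j=0,1,2,\dots,$$
with $(1+o(1))K$ points on each stripe in each region. For $d=r=2$ the stripes lie at $2/5,\,1/5,\,1/10,\dots$ of each altitude, measured from the vertex. In the case of a finite limit, each fixed stripe holds exactly $K$ points with probability tending to one. This explains the transitions of $\psi$: each one adds a point to these stripes.

Most points have depth tending to infinity. To describe them, let $\lambda_{i\ell}$ be the number of points of $R_i$ with $\lceil z\rceil=\ell$.

**Theorem 4:** Assume $H_0$ and $m=o(n^2)$. Conditionally on $E_{n,m}$:

(i) $\displaystyle\sum_{i=1}^k\sum_{\ell\ge0}\bigl|\lambda_{i\ell}-\lceil(\alpha-\ell)_+/\beta\rceil\bigr|=o_P(n)$.

(ii) There are $m-o_P(m+n)$ pairs in a common region with close depths. The sum of their absolute depth differences is $o_P(m+n)$.

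See Appendix 4 for the proof.

For $n\ll m\ll n^2$, part (i) says that the number of points per unit depth in a region falls linearly from about $3m/n$ to zero, which it reaches at depth $\alpha\sim 2n^2/(3km)$. Part (ii) says that the stripes remain thin in the bulk: almost all pairs whose depths differ by at most $1$ have depths differing by $o(1)$.

### 4.2 Bahadur Asymptotic Efficiency

Let $p_n$ be the exact $p$-value of the test against association. Let $D_\gamma$ be the Kullback–Leibler divergence of one observation under $H_\gamma$ from one under $H_0$. It is the best possible exponential rate of decay of a $p$-value, and the likelihood ratio test attains it (Bahadur, 1971). The lower and upper Bahadur efficiencies of our test are the lower and upper limits of $-\log p_n/(nD_\gamma)$ under $H_\gamma$.

**Corollary 1:** Almost surely both efficiencies equal $4/9+O(\gamma\log(1/\gamma))$ as $\gamma\to0$.

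**Proof:** By the strong law for $U$-statistics, $(A_n-b_n)/n^2\to\delta=(1-r^{-\gamma})/(2k)$ almost surely. By Theorem 2 and (7), every limit point of $-n^{-1}\log p_n$ equals
$$\frac{2a}{9k\delta}+O(1)=\frac{4d}{9\gamma}+O(1).$$
The density under $H_\gamma$ is $\gamma(kd\sigma^d)^{-1}(s/\sigma)^{\gamma-d}$ on the corners, and $\mathbf E\log(\sigma/s)=1/\gamma$. Hence $D_\gamma=d/\gamma+\log\gamma+O(1)$. $\blacksquare$

The limit is the same for every $d\geq1$ and $r\in(1,\infty)$.

## 5 Multiple Simplex Case

Fix a Delaunay tessellation with $J$ simplices, whose relative volumes $w_1,\dots,w_J$ have geometric mean $\bar w$. Let the sample be uniform on their union, and construct the digraph separately in each simplex. Define $b_{n,J}$ as $b_n$ was defined, with $kJ$ parts in place of $k$.

**Corollary 2:** For $m=o(n^2)$,
$$\log P(A_n\le b_{n,J}+m)=-\frac{a}{kJ}\,n^2\psi\!\left(\frac mn\right)+n\log\bigl[kJ\bar w\,(s_*\sqrt r)^d\bigr]+O(\Lambda).$$

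**Proof:** Suppose simplex $j$ contains $\nu_j$ points and $b_{\nu_j}+m_j$ arcs. Then $\sum_j b_{\nu_j}-b_{n,J}$ is nonnegative and equals $\frac1{2k}\sum_j(\nu_j-n/J)^2+O(1)$. So the event forces $\sum m_j\le m$ and $\nu_j=n/J+O(h)$.

Such a vector $(\nu_j)$ has probability at most $(J\bar w)^ne^{O(h)}$, and (5) gives $\sum_j\Psi(\nu_j,m_j)\ge\Psi(n,m)/J$. For the upper bound, apply Theorem 2 in each simplex and sum over the polynomially many choices.

For the lower bound, split $n$ and $m$ as evenly as possible. Then $\sum b_{\nu_j}=b_{n,J}$, and $(\nu_j)$ has probability $(J\bar w)^nn^{O(1)}$. Since $\nabla\Psi$ is Lipschitz, $\sum_j\Psi(\nu_j,m_j)=\Psi(n,m)/J+O(1)$. Apply Theorem 2 again. $\blacksquare$

## 6 Discussion and Conclusions

To our knowledge, neither this lower tail nor the conditioned sample has been studied for proximity catch digraphs. The general large deviation principle for $U$-statistics (Eichelsbacher and Löwe, 1995) has speed $n$, whereas the probabilities in Theorem 2 are superexponentially small for $m=o(n^2)$. For random geometric graphs, Chatterjee and Harel (2020) proved localization in the upper tail of the edge count. Hirsch et al. (2020) and Hirsch and Willhalm (2023) obtained leading-order lower tails for geometric functionals. Here the second term is also explicit, and it is what locates the stripes.

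Several ingredients have earlier sources:

- The series $G_n$ comes from the homology of torus links. Elias and Hogancamp (2019) computed it, interpreted their recursion as a random card deal, and conjectured the symmetry in $q$ and $t$, which Theorem A implies. Armstrong (2013) interpreted dinv through hyperplane arrangements. The contribution of Theorem 1 is to identify $G_n$ with the law of the arc count.
- The optimal sets $S$ in (6) are corner cuts in the sense of Onn and Sturmfels (1999). The quadratic minimization behind Lemma 1 also occurs in uncertainty relations for mixed quantum states (Dodonov, 2002).
- Lemma 2 below is the symmetrization argument familiar from Turán's theorem; see Motzkin and Straus (1965).
- In physics, bounded repulsion is known to produce regularly spaced clusters (Likos et al., 1998). Sütő (2011) proved this for certain one-dimensional ground states.

The results have limits. When $m$ has order $n^2$, the error in Theorem 2 has the same order as the main terms, so the exact rate at a fixed value of $\rho_n$ is not determined. The case $r=1$, the upper tail, and the positions of the points along each stripe are not treated. The exact distribution is obtained under $H_\gamma$ but not under $H_0$.

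## Appendix 1: Proof of Proposition 1

Use Lemma 1 with $(u,v)=(n,m)$, and write $\Psi=\Psi(n,m)$. If $m>n^2$, the probability is $1$ and $\Psi\le n^2/K=O(n)$, so the claim is trivial. Assume $m\le n^2$. Then $K=O(n)$, and $1/\beta=O(K)$ by (3).

**Upper bound.** Put $t=q^\beta$ and $\zeta=q^{1/2-\alpha}$. Markov's inequality, (6) and (4) give
$$P(C_n\le m)\le t^{-m}\zeta^{-n}\prod_{\ell,j\ge0}(1+\zeta q^\ell t^j)=q^{2\Psi-n/2}\prod_{\ell,j\ge0}(1+q^{-y_{\ell j}}),$$
where $y_{\ell j}=\alpha-\beta j-\ell-\frac12$. We use $\log(1+q^{-y})\le ay_++q^{|y|}$. First,
$$\sum_{\ell,j}(y_{\ell j})_+=\sum_j\max_{p\in\mathbb N}\Bigl(c_jp-\frac{p^2}2\Bigr)\le\frac12\sum_jc_j^2=\Psi .$$
Next, $\sum_\ell q^{|y_{\ell j}|}$ is at most $2/(1-q)$ for $j<K$, and at most $t^{j-K}/(1-q)$ for $j\ge K$. These bounds sum to $O(K+1/\beta)=O(K)$. Hence $P(C_n\le m)\le q^{\Psi-n/2}e^{O(K)}$.

**Lower bound.** The tail sums $\sum_{l\ge j}c_l$, $1\le j<K$, lie in $[0,n]$ and add up to $m$. Round each up or down so that the total is preserved, and sort the results in nonincreasing order. Each remains within $1$ of the corresponding tail sum. Put $n$ in front and $0$ at the end, and take successive differences. This gives nonnegative integers $c'_0,\dots,c'_{K-1}$ with
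$$\sum c_j'=n,\qquad\sum jc_j'=m,\qquad|c_j'-c_j|\le2.$$
Since $c_j$ is affine in $j<K$, we have $\sum c_j(c_j'-c_j)=0$. Therefore $\frac12\sum c_j'^2\le\Psi+2K$.

Let $\lambda_\ell=\#\{j:c'_j>\ell\}$ for $\ell\ge0$. Then $\sum\lambda_\ell=n$, and
$$\sum_\ell\ell\lambda_\ell=\sum_j\binom{c_j'}2\le\Psi-\frac n2+2K,\qquad \sum_\ell\binom{\lambda_\ell}2\le\sum_\ell\sum_{j:\,c'_j>\ell}j=m.$$

The order statistics have density $n!\,a^nq^{z_1+\dots+z_n}$ on the cone $0<z_1<\dots<z_n$. Translate this cone by adding $0$ to the first $\lambda_0$ coordinates, $1$ to the next $\lambda_1$, and so on. The image lies in the cone and has probability $q^{\sum\ell\lambda_\ell}$. On the image, coordinates from different blocks are not close, so $C_n\le m$. $\blacksquare$

## Appendix 2: Proof of Theorem 2

In the remaining appendices, $u=n/k$, $v=m/k$, $\Psi_0=\Psi(u,v)$ and $E=E_{n,m}$. Theorem 2 states that
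$$P(E)=(ks_*^d)^n\,q^{k\Psi_0-n/2}\,e^{O(\Lambda)}. \tag{8}$$
We repeatedly use the fact that a list with at most $m$ close pairs has at most $1+\sqrt{2m}$ members in any interval of length $1$.

### Lower Bound

Let $\eta=h/(4n)$ and $\sigma'=(1-\eta)s_*$, and put
$$U_i=\{x\in T_i(\sigma'):\ x_j\le s_*/d\text{ for all }j\ne i\}.$$
Since $1-s_*/d=rs_*$, a point $x\in U_i$ satisfies $1-x_j\ge rs_*>r\sigma'$ for $j\neq i$. Hence $U_i\subset R_i$, and no arc joins different sets $U_i$.

Let $(1-s)\mathsf y_i+s\omega$ be uniform on $T_i(\sigma')$. It always belongs to $U_i$ if $s\le s_*/d$. For any $s$, it belongs to $U_i$ if $\omega$ lies in the facet shrunk by the factor $\eta/d$ about its centroid, because then $\omega_j\le(1+\eta)/d$. This has probability $(\eta/d)^{d-1}$.

Split $n$ and $m$ as evenly as possible into $k$ integers $n_i$ and $m_i$. Among $n_i$ points of $T_i(\sigma')$ whose values $\log_r(\sigma'/s)$ have at most $m_i$ close pairs, only $O(h)$ have $s>s_*/d$. By the equality case of (1),
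$$P(E)\ge\binom n{n_1,\dots,n_k}(\sigma')^{dn}\,(\eta/d)^{O(h)}\prod_iP(C_{n_i}\le m_i).$$
The factors before the product equal $(ks_*^d)^ne^{O(\Lambda)}$. Since $\nabla\Psi$ is Lipschitz, $\sum_i\Psi(n_i,m_i)=k\Psi_0+O(1)$. Proposition 1 now gives the lower bound in (8).

### Upper Bound

For any fixed $\delta_0>0$ the upper bound is trivial when $m\ge\delta_0n^2$, since both main terms are then $O(n)=O(\Lambda)$. So assume $m\le\delta_0n^2$ with $\delta_0$ small.

Fix an integer $\tau\ge k$ with $s_*r^{-\tau}\le1/2$. Call a point *shallow* if its depth is at most $\tau$, and *deep* otherwise. Up to a null set, the deep part of $R_i$ is $T_i(s_*r^{-\tau})$, of volume $s_*^dq^\tau$.

On $E$, inequality (1) gives $Q\le m$ and $n_i=u+O(h)$. Hence there are at most $Bh$ shallow points, for a constant $B$. We first rearrange these points, counting coincident points as conflicting.

**Lemma 2:** Let $g$ be any real function on $T$. The shallow points can be redistributed among their original positions, without increasing $Q-\sum_lg(X_l)$, so that no two distinct occupied shallow positions conflict.

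**Proof:** Suppose that two occupied shallow positions conflict. The points at these positions conflict pairwise, however they are divided between the two. So $Q-\sum_l g(X_l)$ is an affine function of the number placed at the first position. Moving all of them to one of the two positions therefore does not increase it. This reduces the number of occupied positions, so the process ends. $\blacksquare$

Call the shallow positions that remain occupied *sites*. Let $z_i$ be the least depth of a site in $R_i$, with $z_i=\tau$ if there is none. The next lemma is the origin of the constant $s_*$.

**Lemma 3:** We have $\sum_iz_i\ge0$. For every $\epsilon>0$ there is $\epsilon'>0$, depending only on $\epsilon,d,r$, such that $\sum_i z_i<\epsilon'$ implies $\max_i|z_i|<\epsilon$.

**Proof:** If some region has no site, then $\sum z_i\ge\tau-d\ge1$. Otherwise let $x^{(i)}\in R_i$ be a site of depth $z_i$, and put $s_i=s(x^{(i)})$. No arc joins these sites, so $1-x^{(j)}_i>rs_i$ for $i\ne j$. Summing over all such ordered pairs gives
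$$kd-\sum_i s_i>rd\sum_i s_i .$$
Thus $\sum s_i<ks_*$, that is, $\sum r^{-z_i}<k$. Consequently
$$\sum_i\bigl(r^{-z_i}-1+z_i\log r\bigr)<\log r\sum_iz_i .$$
The function $r^{-z}-1+z\log r$ is convex and nonnegative, and vanishes only at $0$. Both claims follow. $\blacksquare$

A *completion* of the sample consists, for each $i$, of a number $\theta_i\in[-1,\tau]$ and a list of at most $Bh$ numbers in $[\theta_i,\tau]$. Joining this list to the depths of the deep points of $R_i$ gives, say, $n_i'$ numbers with $m_i'$ close pairs. The *cost* of the completion is
$$W=\sum_i\bigl(\Psi(n_i',m_i')+u\theta_i\bigr).$$

**Lemma 4:** Uniformly in real $w$,
$$P(E\text{ holds and some completion has }W\ge w)\le(ks_*^d)^n\,q^{w-n/2}\,e^{O(\Lambda)}.$$

**Proof:** We begin with a comparison on the line. Let $Z_1,\dots,Z_\nu$ be independent $\mathcal E(q)$ variables and let $D\ge0$. Let $F$ be the event that there exist $y_1,\dots,y_p\in[-D,0]$ such that the joint list of the $y$'s and $Z$'s has at most $m'$ close pairs. For $\eta>0$ and $D'=(1+\eta)D+\eta$, we claim that
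$$P(C_{\nu+p}\le m')\ge q^{(\nu+p)D'}(a\eta)^p\,P(F). \tag{9}$$

Take $\nu+p$ independent $\mathcal E(q)$ variables. With probability $q^{\nu D'}$ the first $\nu$ exceed $D'$, and they are then distributed as $D'+Z_1,\dots,D'+Z_\nu$. Given values of the $Z$'s in $F$, choose suitable $y$'s. Require the $l$th remaining variable to lie in
$$(1+\eta)(y_l+D)+[0,\eta]\ \subset\ [0,D'+y_l].$$
Each requirement has probability at least $a\eta q^{D'}$. If $|y_l-y_{l'}|>1$, the two corresponding variables are more than $1$ apart. The distance from the $l$th variable to $D'+Z_j$ is at least $Z_j-y_l$. So no new close pair arises, and Fubini's theorem gives (9).

Now let $\nu_i$ be the number of deep points in $R_i$. On $E$, both $\nu_i$ and $n_i'$ equal $u+O(h)$, and so exceed $u/2$ when $\delta_0$ is small and $n$ is large. Also $m_i'\le m+Bh\,n_i'$, so $m_i'/n_i'=O(h)$.

Round each $\theta_i$ down to a multiple of $1/n$, which lowers $W$ by at most $1$. There are then $n^{O(1)}$ possibilities for $(\nu_i,n_i',m_i',\theta_i)_{i\le k}$. Fix one with $W\ge w-1$.

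With $\nu=\sum\nu_i=n-O(h)$, the probability of these deep counts is at most
$$\binom n\nu(ks_*^dq^\tau)^\nu=(ks_*^d)^nq^{\tau n}e^{O(\Lambda)}.$$
Given the counts, the depths of the deep points minus $\tau$ are independent $\mathcal E(q)$ variables. Apply (9) with $D=\tau-\theta_i$ and $\eta=h/n$, followed by Proposition 1. The conditional probability that region $i$ admits the required list is at most
$$q^{-u(\tau-\theta_i)+\Psi(n_i',m_i')-u/2}\,e^{O(\Lambda)}.$$
The regions are conditionally independent, and the product of these bounds is $q^{-\tau n+W-n/2}e^{O(\Lambda)}$. Summing over the possibilities proves the lemma. $\blacksquare$

To finish, take a sample in $E$ and apply Lemma 2 with $g=0$. Let $\theta_i=z_i$, and let the $i$th list consist of the depths of the rearranged shallow points in $R_i$. Then $\sum n_i'=n$ and $\sum m_i'\le m$. By (5) and Lemma 3, $W\ge k\Psi_0$. Lemma 4 gives the upper bound in (8). $\blacksquare$

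## Appendix 3: Proof of Theorem 3

We may take $i=1$ and $|f|\le1$. Choose $\tau$ as in Appendix 2, so large that $f=0$ on $[\tau-1,\infty)$. Put $S_f=\sum_{j\ge0}f(j)$. Let $g(x)=f(z(x))$ on $R_1$ and $g=0$ elsewhere. Since $f$ can be replaced by $-f$, it is enough to treat samples in $E$ with
$$\sum_lg(X_l)\ge K(S_f+\epsilon).$$
We show that each has a completion with $W\ge k\Psi_0+c'u$, for a constant $c'>0$. Lemma 4, (8) and $\Lambda=o(n)$ then prove the theorem.

**The contribution of one site.** Let $V(y)=\sum_{j\ge0}(y-\beta j)_+$. Then $V(\alpha)=u$, and $yp-\beta\binom p2\le V(y)$ for all $p\in\mathbb N$. Fix a small $\eta>0$ and put $\kappa=\eta u/K$. We claim that, for large $n$,
$$V(\alpha+\kappa y)\le u(1+\eta y+2\eta^2)\qquad(|y|\le1). \tag{10}$$

On $[\alpha-\kappa,\alpha+\kappa]$ the slope of $V$ differs from $K$ by at most $1+\kappa/\beta$. By (3), $\kappa/\beta\le\eta K$, so $\kappa^2/\beta\le\eta^2u$. If $m/n\to\infty$, then also $\kappa\le\eta^2u$ for large $n$, and (10) follows.

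In the other case $K$ is eventually constant, and $\alpha/\beta$ has a limit strictly between $K-1$ and $K$. For small $\eta$ the slope is then exactly $K$ on the whole interval, and (10) again holds.

**The completion.** Apply Lemma 2 to the function $\kappa g/\beta$. Let $Q'$ be the resulting number of conflicts. Let $I$ be the set of sites of depth less than $\tau-1$, and let $p_x$ be the number of points at site $x$. Then
$$\beta Q'-\kappa\sum_{x\in I}p_xg(x)\le\beta m-\eta u(S_f+\epsilon). \tag{11}$$

Sites in one region have depths more than $1$ apart. So $R_i$ contains at most $\tau$ sites of $I$, and at most one other site. If that other site exists, let $\theta_i$ be its depth and let the $i$th list consist of the depths of its points. Otherwise take $\theta_i=\tau$ and the empty list. Then
$$\sum_i n_i'=n-\sum_{x\in I}p_x,\qquad\sum_i m_i'\le Q'-\sum_{x\in I}\binom{p_x}2 .$$
By (5) and (11),
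$$W-k\Psi_0\ge u\sum_i\theta_i-\sum_{x\in I}\Bigl[(\alpha+\kappa g(x))p_x-\beta\binom{p_x}2\Bigr]+\eta u(S_f+\epsilon).$$
With $\Delta=\sum_i\theta_i-|I|$, inequality (10) yields
$$\frac{W-k\Psi_0}u\ge\Delta+\eta\Bigl(S_f+\epsilon-\sum_{x\in I}g(x)\Bigr)-2k\tau\eta^2. \tag{12}$$

**Positivity.** In each region, list the depths of the sites of $I$ in increasing order, followed by $\theta_i$. This sequence starts at $z_i$ and all its gaps exceed $1$. Thus
$$\Delta=\sum_iz_i+\sum_{\text{all gaps}}(\text{gap}-1),$$
and both sums are nonnegative.

If $\Delta$ is small, Lemma 3 shows that the $j$th term of the sequence for $R_1$, counted from $0$, is uniformly near $j$. Its last term is at least $\tau-1$, so that term has index at least $\tau-1$. By uniform continuity of $f$, there is therefore $\Delta_0>0$, independent of $n$ and $\eta$, such that
$$\Delta<\Delta_0\quad\text{implies}\quad\sum_{x\in I}g(x)\le S_f+\epsilon/2 .$$
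In all cases $|S_f|\le\tau$ and $|\sum_{x\in I} g(x)|\le\tau$. So the right side of (12) is at least
$$\min(\eta\epsilon/2,\ \Delta_0-2\tau\eta)-2k\tau\eta^2 .$$
This is a positive constant when $\eta$ is small enough. $\blacksquare$

## Appendix 4: Proof of Theorem 4

Since $K=o(n)$, formulas (2)–(4) give $\alpha\to\infty$ and $u^2/(2K)\le\Psi_0\le\alpha u/2$. In particular $\Psi_0/n\to\infty$.

Fix $\eta\in(0,1/4)$. Since $\mathbf E\,q^{-(1-\eta)z(X_1)}<\infty$, Markov's inequality gives
$$P\Bigl(\sum_lz(X_l)>(1+2\eta)k\Psi_0\Bigr)\le e^{O(n)}q^{(1-\eta)(1+2\eta)k\Psi_0}.$$
By (8) this is $o(P(E))$. So we may consider a sample in $E$ with $\sum_l z(X_l)\le(1+2\eta)k\Psi_0$.

For $\theta\in[0,1)$, let $\lambda^\theta_{i\ell}$ count the points of $R_i$ with $\lceil z+\theta\rceil=\ell$. Let $M$ be the number of pairs in a common region with close depths, and put $M_\theta=\sum_{i,\ell}\binom{\lambda_{i\ell}^\theta}2$. Then $M_\theta\le M\le m$.

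On $\mathbb N^2$ define
$$\phi(\ell,j)=\ell+\beta j-\alpha,\qquad S_0=\{\phi<0\},\qquad S_i=\{(\ell,j):j<\lambda_{i\ell}^\theta\}\quad(1\le i\le k).$$
We have
$$\sum_{i=1}^k\sum_{S_i}\phi\le(1+2\eta)k\Psi_0+2n+\beta M_\theta-\alpha n,\qquad -\sum_{S_0}\phi=\sum_{j,\ell}(c_j-\ell)_+\le\Psi_0+u .$$
Also $\sum_{S_i}\phi-\sum_{S_0}\phi=\sum_{S_i\triangle S_0}|\phi|$, and $\alpha n-\beta m=2k\Psi_0$ by (4). Hence, for large $n$ and all $\theta$,
$$\beta(m-M_\theta)+\sum_{i=1}^k\sum_{S_i\triangle S_0}|\phi|\le2\eta k\Psi_0+3n\le2\eta\alpha n. \tag{13}$$

For (i), take $\theta=0$. The sum in (i) is then $\sum_i|S_i\triangle S_0|$. By (13), lattice points with $|\phi|>\sqrt\eta\,\alpha$ contribute at most $2\sqrt\eta\,n$ to it. By (3), the number of lattice points with $|\phi|\le\sqrt\eta\,\alpha$ is at most $2K(2\sqrt\eta\,\alpha+1)\le8\sqrt\eta\,u+o(n)$. So the sum is at most $10\sqrt\eta\,n+o(n)$.

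For (ii), inequality (13) and $\alpha<\beta K$ give $m-M_\theta\le2\eta Kn\le2\eta(3m+2n)$ for every $\theta$. This bounds $m-M$. A close pair with depths $z,z'$ is omitted from $M_\theta$ for a set of $\theta$ of measure $|z-z'|$. Hence the sum of the absolute depth differences is
$$\int_0^1(M-M_\theta)\,d\theta\le2\eta(3m+2n).$$

Since $\eta$ is arbitrary, both parts follow. $\blacksquare$
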